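# Offline Reinforcement Learning via Linear Programming: Minimax Rates under Sign Completeness and under a Gap with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozdaglar, Pattathil, Zhang and Zhang used error bounds for linear programs (LPs) to obtain three $O(1/\sqrt n)$ guarantees for offline reinforcement learning (RL) with general function approximation. We determine the minimax risk in all three settings, up to universal constants.

Our main result answers their question about gap-dependent lower bounds. When only the optimal value function and an optimal density ratio are realizable, the minimax rate is
$$\frac{C_{\max}}{\Delta(1-\gamma)^{5/2}}\sqrt{\frac{B_W\log|W|}{n}}.$$
Here $\Delta$ is the action gap, with ties allowed, $C_{\max}$ is the largest state concentrability of an optimal policy supported by the behavior policy, and $B_W$ bounds the ratio class $W$. Thus a gap gives no fast rate, and $C_{\max}$ cannot be replaced by a single-policy coefficient. The lower bound holds even if the optimal value function is known. A new penalized minimax program attains the rate and pays for the value class only at order $1/n$.

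Under sign completeness, the minimax risk is linear in the effective horizon. For average rewards it is linear in the mixing time, even when the optimal bias has zero span.

## 1 Introduction

Offline RL seeks a good policy from data collected in advance. In large problems, one would like to assume only that the data cover a good policy and that small function classes contain a few target functions. The LP formulation of a Markov decision process (MDP) suggests two such targets: the optimal value function and the ratio of an optimal occupancy measure to the data distribution [2].

Ozdaglar et al. [1] obtained $1/\sqrt n$ rates from this formulation in two ways. The first uses a class $B$ containing the sign of the flow residual of every candidate ratio. The second needs only realizability, but its bound contains a factor $C_{\max}/\Delta$.

There are reasons to suspect that both bounds are loose. With $H=1/(1-\gamma)$, the normalized tabular risk grows as $\sqrt H$ rather than $H$ [3]. A gap usually improves $1/\sqrt n$ to $1/n$ [4]. Also, $C_{\max}$ concerns a whole family of optimal policies, although the learner needs only one of them. We show that all three features are unavoidable, and we remove the slack that does exist.

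**Contributions.** The table omits universal constants, truncation at one, and a $1/n$ term in the last row. The mixing time is $T_0$, and $C_\mu$ bounds the ratio of the initial distribution to the data distribution.

| Setting | Upper bound in [1] | Minimax rate (this paper) |
|---|---|---|
| Sign completeness, discounted | $HB_W\sqrt{\log(\lvert W\rvert\lvert B\rvert)/n}$ | $H\sqrt{B_W\log(\lvert W\rvert\lvert B\rvert)/n}$ |
| Sign completeness, average reward | $T_0B_W\sqrt{\log(\lvert W\rvert\lvert B\rvert)/n}$ | $T_0\sqrt{B_W\log(\lvert W\rvert\lvert B\rvert)/n}$ |
| Realizability only | $\frac{C_\mu C_{\max}}{\Delta}H^3B_W\sqrt{\log(\lvert W\rvert\lvert V\rvert)/n}$ | $\frac{C_\mu C_{\max}}{\Delta}H^{5/2}\sqrt{B_W\log\lvert W\rvert/n}$ |

Each lower bound applies to every learner and holds jointly in all displayed parameters.

**Key techniques.** Our main hard instance uses a tie to steer a policy into a rare set of states that the function classes cannot recognize. There, a slightly suboptimal action leads to states that are essentially absent from the data. The matching algorithm tests the flow constraint against *squares* of value functions and of their differences. These tests control the variance of candidate ratios that need not be valid occupancy ratios.

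### 1.1 Related Work

**Gaps and ties.** Zhan et al. [2] and Chen and Jiang [5] gave examples in which ties defeat particular algorithms. Mao [6] obtained upper bounds from coverage of all near-optimal policies. The closest lower bound is that of Liu, Snyder and Wei [7]. They show that $\Omega(1/(\epsilon\Delta^2))$ samples are needed for accuracy $\epsilon$ under $Q^*$-realizability and Bellman completeness. We borrow their idea that a small gap can conceal a large loss at uncovered states. Our setting also supplies a realizable density ratio, and our sample lower bound is of order $C_{\max}^2H^5B_W\log|W|/(\epsilon^2\Delta^2)$.

**Horizon and mixing time.** Xi and Xie [8] proved an $\Omega(H^2/\epsilon^2)$ sample lower bound for a Bellman-complete class of two functions with constant concentrability. Our Theorem 1 concerns sign completeness and also determines the dependence on coverage and on both class sizes. Zurek, Zamir and Chen [9] showed that stationary coverage alone does not give guarantees in terms of the optimal bias span. Our Theorem 2 gives the exact cost of mixing in the setting of [1].

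**Borrowed tools.** Hiding latent states among many observations follows Foster et al. [10] and Jia et al. [11]. Our variance estimate adapts the total-variance argument of [12]; see [8] for a version with Bellman residuals. Our penalty combines the Dirichlet-form identity for temporal differences [13] with offset concentration [14].

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $\beta=1-\gamma=1/H$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants. Population and empirical means over a sample $(s,a,r,s')$ are $\mathbb E$ and $\widehat{\mathbb E}$. Inside these means, $w=w(s,a)$, $f=f(s)$ and $f'=f(s')$.

## 2 Background

### 2.1 Model and Setup

An MDP has finite state and action sets $S,A$, a transition kernel $P$, deterministic rewards in $[0,1]$, and an initial distribution $\mu_0$. Let $\theta_{\pi,\rho}$ be the normalized discounted occupancy of $\pi$ started from $\rho$. The return is $J_\rho(\pi)=r^\top\theta_{\pi,\rho}\in[0,1]$. The optimal values $v^*,Q^*$ are unnormalized and lie in $[0,H]$. A policy is *optimal* if it uses only maximizers of $Q^*(s,\cdot)$ at every state. The *loss* of $\pi$ is $J_{\mu_0}(\pi^*)-J_{\mu_0}(\pi)$.

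The data are $n$ independent tuples with $(s,a)\sim\mu$, $r=r(s,a)$ and $s'\sim P(\cdot\mid s,a)$. We also write $\mu$ for the state marginal. As in [1], a learner knows the function classes and the behavior policy $\pi_\mu(a\mid s)=\mu(s,a)/\mu(s)$, but does not know $\mu$. It may randomize, and it may return any stationary Markov policy.

A learner's *risk* is its expected loss. The *minimax risk* is the infimum over learners of the worst risk over all instances that satisfy the stated assumptions, with no restriction on $|S|$.

### 2.2 Density Ratios and the Flow Constraint

For $w\ge0$, let $\pi_w(a\mid s)\propto w(s,a)\pi_\mu(a\mid s)$, taken to be uniform if the normalizer vanishes or $\mu(s)=0$. Define $Kw\in\mathbb R^S$ by
$$x^\top Kw=\mathbb E[w(x-\gamma x')]\qquad\text{for all }x\in\mathbb R^S.$$
Define $K_{\mathcal D}$ in the same way using $\widehat{\mathbb E}$. If $w\mu=\theta_{\pi,\rho}$, then $Kw=\beta\rho$. We use the following error bound [1, Lemma 3], valid for every $w\ge0$:
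$$|\mathbb E[wr]-J_{\mu_0}(\pi_w)|\le H\|Kw-\beta\mu_0\|_1.\tag{1}$$

## 3 Minimax Rate with a Completeness-type Assumption

In this section the learner also knows $\mu_0$. The setting is that of [1, Theorem 1].

**Assumption 1.** The classes $W\subseteq[0,B_W]^{S\times A}$ and $B\subseteq[-1,1]^S$ are finite. Some $w^*\in W$ satisfies $w^*\mu=\theta_{\pi^*,\mu_0}$ for an optimal $\pi^*$. For every $w\in W$,
$$\max_{x\in B}x^\top(Kw-\beta\mu_0)=\|Kw-\beta\mu_0\|_1.$$

Consider the following penalized version of the program in [1]:
$$\max_{w\in W:\ \widehat{\mathbb E}w\le2}\ \Big\{\widehat{\mathbb E}[wr]-H\max_{x\in B}x^\top(K_{\mathcal D}w-\beta\mu_0)\Big\}.\tag{2}$$
Each program in this paper returns $\pi_{\hat w}$ for a maximizer $\hat w$, or an arbitrary policy if it is infeasible.

**Theorem 1.** Let $\gamma\in[1/2,1)$, $B_W\ge3$, $N_W\ge2$ and $N_B\ge1$. Under Assumption 1 with $|W|\le N_W$ and $|B|\le N_B$, the minimax risk is of order
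$$\min\Big\{1,\ H\sqrt{B_W\log(N_WN_B)/n}\Big\}.$$
Program (2) attains this rate. The lower bound holds on instances with three actions, action gap one, and $v^*\equiv H$.

**Remark 1.** In the tabular case, variance-sensitive analysis reduces $H$ to $\sqrt H$ [3]. No such improvement is possible under sign completeness, even with two candidate ratios and one sign function.

The proof is in Appendix B.

## 4 Average-reward MDP Setting

Now the return $J(\pi)$ is the long-run average reward, and $K$ is defined with $\gamma=1$. Let $P_\pi$ be the transition operator on state distributions. The setting is that of [1, Theorem 3].

**Assumption 2.** Every policy $\pi$ has a stationary distribution $\nu_\pi$ with $\|P_\pi^{T_0}\nu-\nu_\pi\|_1\le1/2$ for all distributions $\nu$. The classes $W,B$ are finite and bounded as in Assumption 1. For some $w^*\in W$, the measure $w^*\mu$ is the stationary state-action distribution of a policy maximizing $J$. For every $w\in W$, $\max_{x\in B}x^\top Kw=\|Kw\|_1$.

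**Theorem 2.** Let $T_0\ge4$, $B_W\ge3$, $N_W\ge2$ and $N_B\ge1$. Under Assumption 2 with $|W|\le N_W$ and $|B|\le N_B$, the minimax risk is of order
$$\min\Big\{1,\ T_0\sqrt{B_W\log(N_WN_B)/n}\Big\}.$$
The lower bound holds on instances whose optimal bias function is identically zero.

Ozdaglar et al. ask whether bounded bias span can replace mixing. For the span of the optimal bias, with their other assumptions unchanged, it cannot: a zero span leaves the minimax rate the same. The proof is in Appendix C.

## 5 Gap-Dependent Minimax Rate with Realizability Only

### 5.1 Assumptions

Following [1], an optimal policy is *$\mu$-optimal* if, at states with $\mu(s)>0$, it uses only actions with $\mu(s,a)>0$.

**Assumption 3.** The classes $W,V$ are finite, and the following hold.

1. Every $w\in W$ satisfies $0\le w\le B_W$, and $\sum_aw(s,a)\pi_\mu(a\mid s)\ge\beta$ whenever $\mu(s)>0$.
2. We have $v^*\in V$, and some $w^*\in W$ satisfies $w^*\mu=\theta_{\pi^*,\mu}$ for an optimal $\pi^*$.
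3. Every $\mu$-optimal $\pi$ satisfies $\theta_{\pi,\mu}(s)\le C_{\max}\mu(s)$ for all $s$. Also, $\mu_0(s)\le C_\mu\mu(s)$.
4. Every nonzero value of $v^*(s)-Q^*(s,a)$ is at least $\Delta$, where $0<\Delta\le H$.

These are the conditions used in [1, Theorem 5 and Corollary 2]. There, finiteness of $C_{\max}$ is derived from an assumption called SPC+. It requires a bounded density ratio for one $\mu$-optimal policy that uses every optimal action supported by $\pi_\mu$. Our hard instances satisfy SPC+ too.

As in that part of [1], the learner is not given $\mu_0$. The case $C_\mu=1$ is $\mu_0=\mu$.

### 5.2 Main Results

**Theorem 3 (Lower bound).** Let $\gamma\in[1/2,1)$, $B_W\ge5$, $C_{\max}\ge5$, $C_\mu\ge1$, $0<\Delta\le H/16$ and $N_W\ge4$. For every $n$ and every learner, some instance satisfying Assumption 3 with $|A|=5$, $|V|=1$ and $|W|\le N_W$ has risk
$$\gtrsim\ \mathfrak R_n:=\min\Big\{1,\ \frac{C_\mu C_{\max}H^{5/2}}{\Delta}\sqrt{\frac{B_W\log N_W}{n}}\Big\}.$$
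In this instance, $\mu$ has full support and SPC+ holds with constant $2B_W$.

To describe the matching program, let $\bar V$ consist of the functions $\beta v$, $v\in V$, clipped to $[0,1]$. For state functions $f$ and for $u,v\in\bar V$, define the following functions of one sample:
$$
\begin{aligned}
e_v&=\beta r+\gamma v'-v,\\
F(w,f)&=w(f-\gamma f')-\beta f,\\
L(w,v)&=\beta wr-F(w,v)=\beta v+we_v,\\
D(w,f)&=\gamma w(f-f')^2+\beta(w+1)f^2,\\
T(w,v,u)&=2w(u-v)e_u+\tfrac12D(w,u-v).
\end{aligned}
$$
Here $F$ tests the flow constraint, $L$ is the usual Lagrangian, and $D\ge0$ is a Dirichlet energy. Put
$$
\begin{aligned}
\Phi(w)={}&\min_{v\in\bar V}\max_{u\in\bar V}\widehat{\mathbb E}\big[L(w,v)+\tfrac14T(w,v,u)\big]\\
&+\tfrac14\min_{f\in\bar V-\bar V}\widehat{\mathbb E}\big[F(w,f^2)+\tfrac14D(w,f)\big].
\end{aligned}
$$
The program is
$$\max_{w\in W}\ \Phi(w)\quad\text{s.t.}\quad\widehat{\mathbb E}w\le2,\qquad\widehat{\mathbb E}F(w,v^2)\ge-\beta\ \ \text{for all }v\in\bar V.\tag{3}$$
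It does not use $\Delta$, $C_{\max}$, $C_\mu$ or a confidence level.

**Theorem 4 (Upper bound).** Under Assumption 3, with probability at least $1-\delta$, program (3) has loss
$$\lesssim\frac{C_\mu C_{\max}}{\Delta}\left(H^{5/2}\sqrt{\frac{B_W\log(2|W|/\delta)}{n}}+H^4\,\frac{B_W\log(2|W||V|/\delta)}{n}\right).$$

**Corollary 1.** Take parameters as in Theorem 3, and allow $|V|\le N_V$. The minimax risk is $\asymp\mathfrak R_n$ whenever
$$n\ge H^3B_W\log^2(N_WN_V)/\log N_W.$$
If $N_V\le N_W$, it is $\asymp\mathfrak R_n$ for every $n$.

*Proof.* Integrate the tail bound in Theorem 4. Under the condition on $n$, the first term dominates. If $N_V\le N_W$ and $\mathfrak R_n<1$, then $\Delta\le H$ gives $n\ge H^3B_W\log N_W$, which is that condition up to a constant. If $\mathfrak R_n=1$, use that the loss is at most one. ∎

**Remark 2.** Fix all parameters except $C_{\max}$. Theorem 3 gives constant risk once $C_{\max}$ is of order $\sqrt n$, although the SPC+ constant stays at $2B_W$. Hence that constant cannot replace $C_{\max}$. The same conclusion holds with $C_{\max}$ fixed and $\Delta$ of order $1/\sqrt n$, so covering every optimal policy does not remove the dependence on the gap.

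### 5.3 Proof Idea: A Tie Followed by a Rare Mistake

In the hard instance, a wrong candidate action is $\Delta$-suboptimal on a hidden fraction $p$ of one layer and optimal on the rest. The optimal state ratio on that layer is about $1/H$. The bound $w\le B_W$ therefore allows the action to be sampled only about $n/(B_WH)$ times. Each sample has value noise of order $H$, so the mistake is undetectable when
$$p\Delta\lesssim H\sqrt{B_WH/n}.$$

A tied action in the preceding layer can send probability of order $q=HC_\mu C_{\max}p$ to the hidden states without violating Assumption 3. The mistake there leads to nearly uncovered states, where a further wrong action costs a constant. No optimal policy takes this route, so $C_{\max}$ does not detect it. The loss is of order $q$. Four candidate actions prevent the learner from hedging across the three layers.

For the upper bound, testing $v^2$ reduces the variance of the Lagrangian at the optimal value function by a factor $H$. The terms involving $D$ absorb the fluctuations caused by the other members of $V$. Full proofs are in Appendix D.

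## 6 Concluding Remarks

The three general guarantees of [1] can each be improved by a factor $\sqrt{B_W}$. The realizability-only guarantee can also be improved by $\sqrt H$, and $\log|V|$ can be removed from its leading term. No further improvement of these leading terms is possible under the same assumptions.

We do not show that the $1/n$ term of Theorem 4 is optimal, or that (3) can be solved faster than by enumeration. Our lower bounds use independent transitions, stationary output policies, and state spaces that grow with $n$. The rate may differ if $\mu$ must be stationary under the behavior policy.

## Appendix A: Common Tools

### A.1 Hiding latent states

Give each state $z$ of a finite discounted instance a *label* $\ell(z)$. An *$m$-lift* replaces each $z$ by $m$ clones. Rewards, $\pi_\mu$ and the members of the function classes are copied to the clones. The masses of $\mu$, $\mu_0$ and every transition are split equally among them. Finally, the clones with label $y$ are named by an arbitrary bijection onto a fixed set $S_y$.

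Under any policy in a lift, started from $\mu$ or $\mu_0$, the state distribution at every time is uniform among the clones of each $z$. Its return and state occupancy ratios therefore equal those of the clone-averaged policy in the original instance. Moreover, $Q^*$ is copied, and the flow residual of a copied $w$ is copied and divided by $m$. Thus lifting preserves Assumptions 1 and 3 and SPC+, with the same parameters.

A *label learner* sees only the tuples $(\ell(s),a,r,\ell(s'))$ and returns a policy that depends only on the label.

**Lemma 1.** Consider a finite family of instances with common states, labels and side information. Side information means $\pi_\mu$, the function classes, and $\mu_0$ if it is revealed. Suppose that it depends on states only through labels. If every label learner has Bayes risk at least $\rho>0$ under some prior, then for large $m$ every learner has risk at least $\rho/2$ on some $m$-lift.

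*Proof.* Draw the instance from the prior and the naming uniformly at random. The side information depends on neither. The clone indices of the $2n$ sampled states are independent and uniform on $[m]$, independently of the instance and the latent data. They are distinct except with probability at most $2n^2/m$. Condition on their being distinct.

Given the instance and the latent data, the observed names are uniformly random distinct names with the correct labels. A label learner can therefore simulate them and run the given learner to obtain $\hat\pi$. Let it return the average $\bar\pi(\cdot\mid y)$ of $\hat\pi$ over $S_y$.

Condition also on the observed names and on $\hat\pi$. The clones of $z$ consist of at most $2n$ observed names and a uniformly random subset, of the required size, of the unobserved names in $S_{\ell(z)}$. By the variance bound for sampling without replacement, their average action probabilities differ from $\bar\pi(\cdot\mid\ell(z))$ by $O(n/m+m^{-1/2})$ in expectation, coordinatewise.

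Returns in the original finite family are uniformly continuous in the policy. Hence the learner's average risk is at least $\rho-o(1)$ as $m\to\infty$, uniformly over learners. ∎

### A.2 Testing

We use the following form of Assouad's argument.

**Lemma 2.** Let the parameter have independent coordinates $\sigma_1,\dots,\sigma_d$, where $\sigma_i$ determines a uniformly distributed $j_i\in[k]$. Suppose that every label policy $\pi$ has loss at least $\frac\rho d\sum_i\phi_{i,j_i}(\pi)$, where
$$0\le\phi_{i,j}\le1,\qquad\frac1k\sum_{j=1}^k\phi_{i,j}\ge\frac14.$$
Suppose also that, for every $i$ and $\sigma_{-i}$, the $k$ laws of the label data given $(\sigma_{-i},j_i)$ are within total variation $1/6$ of a common law. Then every label learner has Bayes risk at least $\rho/12$.

*Proof.* Under the common law, the expectation of $\phi_{i,j}(\hat\pi)$, averaged over $j$, is at least $1/4$. Passing to the true laws lowers it by at most $1/6$. Average over $\sigma_{-i}$ and $i$. ∎

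Both constructions below have a parameter $\eta>0$ that gives $\mu$ full support. Their loss bounds do not depend on $\eta$, and their label-data laws are continuous at $\eta=0$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices to prove $\chi^2\le1/16$ at $\eta=0$ and then choose $\eta$ small.

### A.3 Concentration

Take $k$ functions $X$ of one sample, each with $|X|\le4B_W$. Bernstein's inequality gives, with probability at least $1-\delta$, simultaneously for all of them,
$$|\widehat{\mathbb E}X-\mathbb EX|\lesssim\sqrt{\varepsilon\,\mathbb EX^2/B_W}+\varepsilon,\qquad\varepsilon=\frac{B_W\log(2k/\delta)}n.\tag{4}$$
Suppose that the family includes $W$ and that $\varepsilon$ is below a small universal constant. Since $w^2\le B_Ww$, we get $|\widehat{\mathbb E}w-\mathbb Ew|\le(1+\mathbb Ew)/4$. As $\mathbb Ew^*=1$,
$$\widehat{\mathbb E}w^*\le2,\qquad\text{and}\qquad\widehat{\mathbb E}w\le2\ \Longrightarrow\ \mathbb Ew\le3.\tag{5}$$

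## Appendix B: Omitted Details in §3

### B.1 Upper bound in Theorem 1

Let $\varepsilon=B_W\log(2|W||B|/\delta)/n$. We may assume that it is below a small constant, since the loss is at most one. Apply (4) to $w$, $wr$ and $w(x-\gamma x')$ for all $w\in W$ and $x\in B$. Each has second moment at most $4B_W\mathbb Ew$.

By (5), $w^*$ is feasible, and the objective of (2) is within $O(H\sqrt\varepsilon)$ of its population version $\Psi$ on the feasible set. Completeness and (1) give $\Psi(w)\le J_{\mu_0}(\pi_w)$, while $\Psi(w^*)=J_{\mu_0}(\pi^*)$. The loss is therefore $O(H\sqrt\varepsilon)$. The program does not depend on $\delta$, so integrating the tail bounds the risk. ∎

### B.2 Lower bound in Theorem 1

**Construction.** Fix integers $d,N\ge1$ and define $\kappa>0$ by
$$\kappa^2=\min\{H^{-2},\ dB_W\log(1+N/16)/n\}.$$
The MDP is a disjoint union of $d$ components with independent uniform parameters $(j,k)\in[2]\times[N]$. Labels include the component index.

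A component has a root and, for each $y\in\{\pm1\}^N$, a normal state $y$ and a trap $y^\dagger$. Both have label $y$, and the root has its own label. Define three distributions on the component:

- $\nu$ has a uniform label $y$ and, independently, is a trap with probability $\eta<1/3$.
- $\nu^\dagger$ is uniform on the traps.
- $\xi_k$ has a uniform label subject to $y_k=1$ and, independently, is a trap with probability $1/3$.

The actions are $0,1,2$. Under every action, the root moves to $\nu$ and a trap moves to $\nu^\dagger$. At a normal state, action $j$ moves to $\nu$, action $3-j$ moves to $(1-\kappa)\nu+\kappa\xi_k$, and action $0$ moves to $\nu^\dagger$.

The reward is zero when an action other than $j$ is taken at a trap, and one otherwise. Always playing $j$ is optimal, $v^*\equiv H$, and the gap is one.

Let $\mu_0$ be uniform on the roots. Let the state marginal of $\mu$ be the occupancy of this optimal policy from $\mu_0$. It does not depend on the parameters, and its trap mass tends to zero with $\eta$. The behavior policy gives probability $1/B_W$ to each of actions $1,2$, and the rest to action $0$.

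**Assumption 1 holds.** Let $W$ contain all functions that equal $B_W\mathbf 1\{a=1\}$ or $B_W\mathbf 1\{a=2\}$ on each component. Then $|W|=2^d$, $w^*\in W$, and $\mathbb Ew=1$ for all $w\in W$.

On a component where $w$ selects $j$, the residual $Kw-\beta\mu_0$ is zero. On any other component it is a positive multiple of $\nu-\xi_k$. This vector vanishes at the root and has sign $-y_k$ at both $y$ and $y^\dagger$.

Let $B$ contain the functions that vanish at the roots and equal $-y_{k'}$ on each component, with $k'\in[N]$ chosen separately for each component. Then $|B|=N^d$ and completeness holds. All side information depends only on labels.

**Loss.** Fix a component and a label policy. Let $b_j$ be the average of $1-\pi(j\mid y)$ over uniform $y$. A state drawn from $\nu$ is followed by a trap with probability at least $b_j\kappa/3$. Every transition law either dominates $\nu/2$ or is supported on traps. So from any state, the process is in a trap two steps later with probability at least $b_j\kappa/6$.

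The process never leaves the traps. Since $H\kappa\le1$, it is trapped by time $2\lceil H\rceil$ with probability at least
$$1-e^{-Hb_j\kappa/6}\ge Hb_j\kappa/12.$$
Given this event, each later step loses $b_j$ in expectation. Also $\gamma^{2\lceil H\rceil+1}\ge\gamma^{4H}\ge4^{-4}$. The loss from the root is therefore $\gtrsim H\kappa b_j^2$. Since $b_1+b_2\ge1$, the functions $\phi_j=b_j^2$ have average at least $1/4$.

**Information.** Set $\eta=0$, so that all observed rewards equal one. Fix the other components. The reference law sets $\kappa=0$ in this component, and it does not depend on $(j,k)$.

Let $E$ be the event that a sample starts at a non-root state of this component and uses action $3-j$. Then $\Pr(E)\le1/(dB_W)$. The likelihood ratio of one label sample is $\Lambda_k=1+\kappa y'_k\mathbf 1_E$, where $y'$ is the next label. Under the reference law,
$$\mathbb E[\Lambda_k\Lambda_{k'}]=1+\kappa^2\Pr(E)\mathbf 1\{k=k'\}.$$
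Hence the uniform mixture over $k$ of the $n$-sample laws has
$$\chi^2=\frac{(1+\kappa^2\Pr(E))^n-1}{N}\le\frac1{16}.$$

Lemmas 2 and 1 give risk $\gtrsim H\kappa$. Take the better of $(d,N)=(\lfloor\log_2N_W\rfloor,1)$ and $(d,N)=(1,N_B)$. For one of these choices, $d\log(1+N/16)\gtrsim\log(N_WN_B)$. ∎

## Appendix C: Omitted Details in §4

### C.1 Upper bound in Theorem 2

A zero-sum vector $z$ equals $\|z\|_1/2$ times a difference of two distributions. Assumption 2 therefore gives $\|P_\pi^{T_0}z\|_1\le\|z\|_1/2$, and
$$\tfrac12\|z\|_1\le\|z-P_\pi^{T_0}z\|_1\le T_0\|(I-P_\pi)z\|_1.$$
Take $\pi=\pi_w$, and let $z$ be the state marginal of $w\mu$ minus $(\mathbb Ew)\nu_\pi$. Then $(I-P_\pi)z=Kw$, so
$$|\mathbb E[wr]-J(\pi_w)|\le2T_0\|Kw\|_1+|\mathbb Ew-1|.\tag{6}$$
Replace the objective in (2) by
$$\widehat{\mathbb E}[wr]-2T_0\max_{x\in B}x^\top K_{\mathcal D}w-|\widehat{\mathbb E}w-1|.$$
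The proof in B.1 now applies with (6) in place of (1) and $T_0$ in place of $H$. ∎

### C.2 Lower bound in Theorem 2

Take the lifted instances of B.2 with $H=T_0/2$, and replace $P$ by $\widetilde P=\gamma P+\beta\mu_0$. Keep the rewards, $\mu$, $W$ and $B$.

Every policy now has stationary distribution $\theta_{\pi,\mu_0}$, so its average reward equals its former discounted return. The operator $\widetilde P_\pi$ contracts zero-sum vectors by $\gamma$ in $\ell_1$. The mixing condition follows from $2\gamma^{T_0}\le2e^{-2}<1/2$.

Since $\mathbb Ew=1$ on $W$, the new flow residual equals the old residual $Kw-\beta\mu_0$. Thus Assumption 2 holds. The optimal policy earns one at every state, so its bias is zero.

A sample from $\widetilde P$ can be simulated from a sample from $P$: with probability $\beta$, redraw $s'$ from the known $\mu_0$. Any average-reward learner thus gives a discounted learner with the same risk, and the lower bound of B.2 applies. ∎

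## Appendix D: Omitted Details in §5

### D.1 Proof of Theorem 3

**Parameters.** Set
$$d=\lfloor\log_4N_W\rfloor,\qquad\lambda=\frac2{B_WH}\le\frac15,\qquad\kappa=\frac{\Delta}{\gamma^2H}\le\frac14,\qquad\alpha=\frac1{5C_\mu},$$
$$p=\min\Big\{\frac2{HC_\mu C_{\max}},\ \frac1\kappa\sqrt{\frac d{120\lambda n}}\Big\},\qquad q=\frac{HC_\mu C_{\max}\,p}2.$$
Then $p\le1/5$ and $q\le1$. Substituting the definitions shows that $q\asymp\mathfrak R_n$.

**Construction.** Take $d$ disjoint components of equal weight, each with an independent uniform parameter $j\in[4]$. All masses below are conditional on a component, and labels include the component index.

The states are $z_0,z_1,z_1^\dagger,z_2,z_2^\dagger,z_+,z_-$. For $h=1,2$, the states $z_h$ and $z_h^\dagger$ share the label $h$. The root $z_0$ has label $0$, and $z_+,z_-$ have their own labels. Identifying a state with its point mass, put
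$$\nu_1=(1-p)z_1+pz_1^\dagger,\qquad\nu_2=(1-\eta)z_2+\eta z_2^\dagger.$$

The actions are $0,\dots,4$. The states $z_+$ and $z_-$ are absorbing. The reward is one at $z_+$ and zero elsewhere. At a nonabsorbing state, action $0$ leads to $z_-$. The remaining transitions are as follows.

| State | Action $j$ | Action in $[4]\setminus\{j\}$ |
|---|---|---|
| $z_0$ | $\nu_1$ | $(1-q)\nu_1+qz_1^\dagger$ |
| $z_1$ | $\frac12\nu_2+\frac12z_-$ | $\frac12\nu_2+\frac12z_-$ |
| $z_1^\dagger$ | $\frac12\nu_2+\frac12z_-$ | $(\frac12-\kappa)z_2^\dagger+(\frac12+\kappa)z_-$ |
| $z_2$ | $z_+$ | $z_+$ |
| $z_2^\dagger$ | $z_+$ | $z_-$ |

The behavior policy gives probability $\lambda$ to each action in $[4]$, and $1-4\lambda$ to action $0$. The state marginal is
$$\mu=\alpha z_0+\tfrac15\nu_1+\tfrac15\nu_2+\tfrac15z_++(\tfrac25-\alpha)z_-.$$
Let $\mu_0(z_0)=1/5$, and let $\mu_0$ be proportional to $\mu$ elsewhere. Then $\mu_0\le C_\mu\mu$.

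**Values and gap.** The optimal values at labels $0,1,2$ are $\gamma^3H/2$, $\gamma^2H/2$ and $\gamma H$. At $z_+$ and $z_-$ they are $H$ and $0$. They do not depend on $j$, so we take $V=\{v^*\}$.

At $z_1^\dagger$, the actions in $[4]\setminus\{j\}$ have gap $\gamma^2H\kappa=\Delta$. Every other nonzero gap is at least $\gamma^3H/2\ge H/16\ge\Delta$.

**The ratio class.** Let $\pi_j$ play $j$ at nonabsorbing states and follow $\pi_\mu$ at $z_\pm$. It is optimal under parameter $j$, and it enters labels $1,2$ according to $\nu_1,\nu_2$. Its state ratio $\omega=\theta_{\pi_j,\mu}/\mu$ therefore depends only on the label, and not on $j$:
$$\omega(0)=\beta,\qquad\omega(1)=\beta(1+5\gamma\alpha),\qquad\omega(2)=\beta+\gamma\omega(1)/2.$$
These three values lie in $[\beta,2\beta]$. Since $\mu(z_\pm)\ge1/5$, we also have $\omega(z_\pm)\in[\beta,5]$.

Let $W$ contain the functions that equal $\omega\pi_i/\pi_\mu$ on each component, with $i\in[4]$ chosen separately for each component. Then $|W|=4^d\le N_W$ and $w^*\in W$. Each member is at most $\max\{2\beta/\lambda,5\}=B_W$, and $\sum_aw\pi_\mu=\omega\ge\beta$. All side information depends only on labels.

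**Coverage.** Every optimal policy avoids action $0$ at nonabsorbing states and plays $j$ at $z_1^\dagger$. It therefore enters label $2$ according to $\nu_2$. Its state ratio is at most $2\beta$ at $z_0,z_1,z_2,z_2^\dagger$, and at most $5$ at $z_\pm$. At $z_1^\dagger$ the ratio is at most
$$\frac{\beta\,(p/5+\alpha(p+q))}{p/5}\le2\beta+\frac{\beta q}{C_\mu p}=2\beta+\frac{C_{\max}}2\le C_{\max}.$$
Thus Assumption 3 holds.

For SPC+, mix $\pi_j$ at each state with a small weight on the uniform distribution over optimal actions. The resulting policy is optimal and uses every optimal action. Since $\mu$ has full support, its density ratio is at most $2B_W$ when the weight is small enough.

**Loss.** Fix a label policy $\pi$, and write $b_h=1-\pi(j\mid h)$ for $h=0,1,2$. Let $R(z)\ge0$ be the optimal probability of reaching $z_+$ from $z$ minus the probability under $\pi$.

At $z_1^\dagger$, an action in $[4]\setminus\{j\}$ has shortfall
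$$\tfrac12-(\tfrac12-\kappa)(1-b_2)\ge b_2/2,$$
and action $0$ has shortfall $1/2$. Hence $R(z_1^\dagger)\ge b_1b_2/2$. At the root, every action other than $j$ has shortfall at least $qR(z_1^\dagger)$. This includes action $0$, because $R(z_1^\dagger)\le1/2$. Therefore
$$R(z_0)\ge\frac q2\,\phi_j(\pi),\qquad\phi_j(\pi):=\prod_{h=0}^2\big(1-\pi(j\mid h)\big).$$

The normalized loss from the root is $\gamma^3R(z_0)$, and the loss from every other state is nonnegative. As $\mu_0(z_0)=1/5$, the loss in this component is at least $q\phi_j/80$. Moreover,
$$\sum_{j=1}^4\phi_j\ge\sum_{j=1}^4\Big(1-\sum_{h=0}^2\pi(j\mid h)\Big)\ge1.$$

**Information.** Set $\eta=0$ and fix the other components. In the reference law, every action in $[4]$ moves from label $1$ to label $2$ with probability $1/2$, and to $z_-$ otherwise. All other label-level probabilities are the true ones, which do not depend on $j$.

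The true law differs only for the three actions in $[4]\setminus\{j\}$ at label $1$. They reach label $2$ with probability $1/2-p\kappa$. Such a sample occurs with probability $3\lambda/(5d)$. For $n$ samples, therefore,
$$\chi^2=\Big(1+\frac{3\lambda}{5d}\cdot4p^2\kappa^2\Big)^n-1\le e^{1/50}-1<\frac1{16}.$$
Lemmas 2 and 1 give risk at least $q/1920\gtrsim\mathfrak R_n$. ∎

### D.2 Proof of Theorem 4

Write $v_\star=\beta v^*\in\bar V$ and $e_\star=e_{v_\star}$. Define
$$\Gamma(s,a)=\beta\big(v^*(s)-Q^*(s,a)\big)\ge0,\qquad G(w)=\mathbb E[w\Gamma].$$
The Bellman equation gives $\mathbb E[e_\star\mid s,a]=-\Gamma$. Together with optimality and the flow constraint for $w^*$, this yields
$$\mathbb EL(w,v_\star)=\beta\mathbb Ev_\star-G(w),\qquad G(w^*)=0,\qquad\mathbb EF(w^*,f)=0\ \text{ for all }f.\tag{7}$$

The next lemma restates the argument of [1, Lemmas 6 and 7] in terms of $G$.

**Lemma 3.** For every $w\in W$, the loss of $\pi_w$ is at most $C_\mu C_{\max}H^3G(w)/\Delta$.

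*Proof.* Let $t(s)$ be the probability that $\pi_w$ takes a suboptimal action at $s$. On the support of $\mu$, define $\tilde\pi$ from $\pi_w$ by reassigning this probability according to $\pi^*$. Elsewhere let $\tilde\pi=\pi^*$.

On the support of $\mu$, both $\pi_w$ and $\pi^*$ use only actions with $\mu(s,a)>0$. For $\pi^*$, this follows from $\beta\mu(s)\pi^*(a\mid s)\le w^*(s,a)\mu(s,a)$. Hence $\tilde\pi$ is $\mu$-optimal. The performance difference identity gives
$$J_\mu(\tilde\pi)-J_\mu(\pi_w)=\sum_s\theta_{\tilde\pi,\mu}(s)\big\langle\tilde\pi(\cdot\mid s)-\pi_w(\cdot\mid s),\,Q_{\pi_w}(s,\cdot)\big\rangle\le HC_{\max}\mathbb Et.$$
By parts 1 and 4 of Assumption 3,
$$\mathbb Et\le H\,\mathbb E[w\mathbf 1\{\Gamma>0\}]\le H^2G(w)/\Delta.$$
Since $v^*-v_{\pi_w}\ge0$, changing the initial distribution to $\mu_0$ costs at most a factor $C_\mu$. ∎

Put $\varepsilon_W=B_W\log(2|W|/\delta)/n$ and $\varepsilon_V=B_W\log(2|W||V|/\delta)/n$. By Lemma 3, it suffices to prove
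$$G(\hat w)\lesssim\sqrt{\beta\varepsilon_W}+\varepsilon_V/\beta.\tag{8}$$
We may assume $\varepsilon_V\le c_0\beta^2$ for a small universal $c_0$. Otherwise the bound in the theorem is trivial, because $\Delta\le H$ and $C_\mu,C_{\max}\ge1$. Also, $B_W\ge1$ because $\mathbb Ew^*=1$. We apply (4) three times, each with failure probability $\delta/3$.

**Step 1: Feasibility.** Write $F(w,f)=\gamma w(f-f')+\beta(w-1)f$. Since $(w-1)^2\le B_W(w+1)$,
$$F(w,f)^2\le2B_WD(w,f).\tag{9}$$
In particular, $F(w,v^2)^2\le2B_W(w+1)$ for $v\in\bar V$.

Apply (4) to all $w$ and all $F(w,v^2)$. Then (5) holds. Whenever $\widehat{\mathbb E}w\le2$, the deviation of $F(w,v^2)$ is $O(\sqrt{\varepsilon_V})$, which is at most $\beta$ for small $c_0$. By (7), $w^*$ is feasible for (3). Every feasible $w$ satisfies
$$\mathbb Ew\le3,\qquad\mathbb EF(w,v_\star^2)\ge-2\beta.\tag{10}$$

**Step 2: Variance at the optimal value function.** By convexity,
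$$(v_\star+e_\star)^2=(\beta r+\gamma v_\star')^2\le\beta+\gamma(v_\star')^2.$$
Expanding and multiplying by $w$ gives
$$we_\star^2\le\beta w-F(w,v_\star^2)-2wv_\star e_\star.$$
For feasible $w$, (10) then gives $\mathbb E[we_\star^2]\le5\beta+2G(w)$. Hence $\mathbb E[L(w,v_\star)^2]\lesssim B_W(\beta+G(w))$.

Apply (4) to the $|W|$ variables $L(w,v_\star)$, and use the AM–GM inequality. For all feasible $w$,
$$|(\widehat{\mathbb E}-\mathbb E)L(w,v_\star)|\le\tfrac14G(w)+O\big(\sqrt{\beta\varepsilon_W}+\varepsilon_W\big).\tag{11}$$

**Step 3: Offset concentration.** Let $w\in W$ and $f\in\bar V-\bar V$, so that $|f|\le1$. We have
$$D(w,f^2)\le4D(w,f),\qquad wf^2\le D(w,f)/\beta,\qquad D(w,f)\le4B_W,\qquad|e_\star|\le1.$$
Together with (9), these show that each
$$X\in\{F(w,f),\ F(w,f^2),\ wfe_\star,\ D(w,f)\}$$
satisfies $X^2\le8B_WD(w,f)/\beta$. Directly from the definitions, $|X|\le4B_W$. There are at most $4|W||V|^2$ such variables. By (4) and AM–GM, all of them satisfy
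$$|(\widehat{\mathbb E}-\mathbb E)X|\le\tfrac1{100}\mathbb ED(w,f)+O(\varepsilon_V/\beta).\tag{12}$$

**Step 4: A lower bound on $\Phi(w^*)$.** For any $v\in\bar V$, choose $u=v_\star$ and put $f=v_\star-v$. Then
$$L(w^*,v)+\tfrac14T(w^*,v,v_\star)=L(w^*,v_\star)+F(w^*,f)+\tfrac12w^*fe_\star+\tfrac18D(w^*,f).$$
The two middle terms on the right have mean zero, by (7) and $|\mathbb E[w^*fe_\star]|\le G(w^*)=0$. By (12), $\frac18\mathbb ED(w^*,f)$ absorbs the deviations of the last three terms, up to $O(\varepsilon_V/\beta)$.

In the same way, $\widehat{\mathbb E}[F(w^*,f^2)+\frac14D(w^*,f)]\ge-O(\varepsilon_V/\beta)$ for every $f\in\bar V-\bar V$. Therefore
$$\Phi(w^*)\ge\widehat{\mathbb E}L(w^*,v_\star)-O(\varepsilon_V/\beta).\tag{13}$$

**Step 5: An upper bound on $\Phi(w)$.** Expanding the square in $D$ gives the identity
$$2wf(f-\gamma f')=D(w,f)+F(w,f^2).$$
For $f=u-v_\star$, we have $e_u=e_\star-(f-\gamma f')$. It follows that
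$$T(w,v_\star,u)+F(w,f^2)+\tfrac14D(w,f)=2wfe_\star-\tfrac14D(w,f).$$
Take $v=v_\star$ in the first minimum defining $\Phi$, let $u$ attain the inner maximum, and take $f=u-v_\star$ in the second minimum. Using (12) and $|\mathbb E[wfe_\star]|\le G(w)$,
$$
\begin{aligned}
\Phi(w)&\le\widehat{\mathbb E}L(w,v_\star)+\widehat{\mathbb E}\big[\tfrac12wfe_\star-\tfrac1{16}D(w,f)\big]\\
&\le\widehat{\mathbb E}L(w,v_\star)+\tfrac12G(w)+O(\varepsilon_V/\beta).
\end{aligned}\tag{14}
$$

Finally, $\Phi(\hat w)\ge\Phi(w^*)$ because $w^*$ is feasible. Combining (13), (14), (11) and (7) gives
$$G(\hat w)\le\tfrac34G(\hat w)+O\big(\sqrt{\beta\varepsilon_W}+\varepsilon_V/\beta\big).$$
This proves (8) and the theorem. ∎
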